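# Second order conditions without the strict maximum principle in optimal control problems with mixed equality constraints on a variable time interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems on a variable time interval with $C^2$ data, endpoint constraints, and mixed equality constraints whose control gradients are linearly independent. For a trajectory with a piecewise Lipschitz control, we enlarge Osmolovskii's critical cone by ordered packets of needle variations and extend his quadratic form to the new cone. Nonnegativity of the form, maximized over the multipliers, is necessary for a Pontryagin minimum. Its uniform positivity is sufficient for a strict bounded strong minimum. Uniform positivity is also equivalent to quadratic growth of the violation function, and we find the exact growth constant. Nothing is assumed about the set of maximizers of the Pontryagin function or about transversality of the switchings.

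**Keywords:** broken extremal, nonstrict maximum principle, needle variations, critical cone, bounded strong minimum, quadratic growth.

## 1. Introduction

This paper deals with second order conditions for extremals along which the Pontryagin function may have several maximizers. The basic theory for discontinuous controls is found in Milyutin and Osmolovskii (1998), in Osmolovskii (2004) and, for a variable time interval, in Osmolovskii (2009). It provides a necessary Condition $\mathcal A$ and a sufficient Condition $\mathcal B$. Their quadratic form accounts for small variations of the control and for shifts of its discontinuity points. Condition $\mathcal B$ also requires a multiplier for which the maximum is strict, the strengthened Legendre–Clebsch condition holds, and all switchings are transversal.

These requirements persist in the extension to mixed inequality constraints; see Osmolovskii (2011) and Osmolovskii and Maurer (2012). Hypotheses of the same kind are used by Agrachev, Stefani and Zezza (2002), by Bonnans, Dupuis and Pfeiffer (2014), and in the recent Jacobi curve theory of Agrachev and Motta (2026). Poggiolini and Spadini (2010) admit one transversal double switch of a bang-bang control.

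If the maximum is not strict, a needle variation at another maximizer costs nothing to first order. Necessary conditions that exploit such variations go back to Gabasov and Kirillova (1972), Agrachev (1977) and Warga (1978); see also Avakov and Magaril-Il'yaev (2019). Lou (2010) gives a sufficient condition as well, on a fixed interval and without terminal constraints. We know of no matching pair of conditions for the following general problem.

A *process* $\mathcal T=(x(t),u(t)\mid t\in[t_0,t_1])$ consists of a Lipschitz state and a bounded measurable control such that
$$\dot x=f(t,x,u),\qquad g(t,x,u)=0\quad\text{a.e.},\tag{1}$$
the point $(t,x(t),u(t))$ stays a.e. in a compact subset of an open set $\mathcal Q$, and $p=(t_0,x(t_0),t_1,x(t_1))$ lies in an open set $\mathcal P$. The interval is not fixed. The problem is
$$J(p)\to\min,\qquad F(p)\le0,\qquad K(p)=0,\tag{2}$$
and a process is *admissible* if it satisfies the constraints in (2). Throughout, $J,F,K\in C^2(\mathcal P)$, $f,g\in C^2(\mathcal Q)$, and $g_u$ has full row rank on $\mathcal G=\{(t,x,u)\in\mathcal Q\mid g=0\}$.

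We obtain such a pair for every admissible process with a piecewise Lipschitz control. The Pontryagin function may have any number of maximizers, on any set of times, including the discontinuity points and the free ends of the interval. The multipliers may be nonunique or abnormal. Theorems 2.1 and 3.1 below contain Theorems 2.3 and 3.1 of Osmolovskii (2009), and Example 3.1 shows that both improvements are strict. Theorem 3.2 shows that the new sufficient condition is exactly equivalent to quadratic growth. Pointwise inequality constraints are not treated.

The violation function, and the idea of measuring its growth against a higher order, come from Levitin, Milyutin and Osmolovskii (1978). Measures appear as limits of rescaled bang-bang variations in Christof and Wachsmuth (2018). Recording the order of controls inside a jump of the state is the idea behind the graph completions of Bressan and Rampazzo (1988). Our proofs do not rely on the earlier second order theorems.

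We use the notions of minimum of Milyutin and Osmolovskii (1998). Let $\mathcal T$ be an admissible process on $\Delta=[t_0,t_1]$. Consider processes $\mathcal T^n\ne\mathcal T$ on $\Delta^n=[t_0^n,t_1^n]$ such that $t_0^n\to t_0$, $t_1^n\to t_1$, and the points $(t,x^n(t),u^n(t))$ lie a.e. in one compact subset of $\mathcal Q$.

**Definition 1.1** Such processes form a *Pontryagin sequence* if $\max|x^n-x|\to0$ and $\int|u^n-u|\,dt\to0$, both taken over $\Delta^n\cap\Delta$. The process $\mathcal T$ is a *Pontryagin minimum* if no Pontryagin sequence consists of admissible processes of smaller cost.

A group of components of $x$ is *unessential* if $f,g,\mathcal P,\mathcal Q$ do not depend on them and $J,F,K$ are jointly affine in their end values. Fix such a group, possibly empty, and let $\underline x$ collect the other components.

**Definition 1.2** The processes $\mathcal T^n$ form a *bounded strong sequence* if $x^n(t_0^n)\to x(t_0)$ and $\max_{\Delta^n\cap\Delta}|\underline x^n-\underline x|\to0$. The process $\mathcal T$ is a *strict bounded strong minimum* if no such sequence consists of admissible processes whose cost is at most that of $\mathcal T$.

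## 2. Necessary conditions of a Pontryagin minimum

Fix an admissible process $\mathcal T$ with a piecewise Lipschitz control, whose discontinuity points form the set $\Theta=\{t^1,\dots,t^s\}\subset(t_0,t_1)$. The closed intervals into which $\Theta$ cuts $\Delta$ are called *arcs*, and $\hat\Delta$ is their disjoint union. Thus each $t^k$ occurs in $\hat\Delta$ twice, as $t^k-<t^k+$. We prolong $\mathcal T$, once and for all, to a process on a slightly larger interval, keeping the control Lipschitz near $t_0$ and $t_1$.

Put
$$H=\psi f,\qquad \bar H=\psi f-\nu g,\qquad l=\alpha_0J+\alpha F+\beta K,\qquad U(t)=\{v\mid(t,x(t),v)\in\mathcal G\}.$$
Let $M_0$ be the set of tuples $\lambda=(\alpha_0,\alpha,\beta,\psi,\psi_0,\nu)$, with $\psi,\psi_0$ Lipschitz on $\Delta$, that satisfy the maximum principle along $\mathcal T$:
$$\begin{aligned}
&\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(p)=0,\quad\alpha_0+\textstyle\sum\alpha_i+\sum|\beta_i|=1,\\
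&\dot\psi=-\bar H_x,\quad\dot\psi_0=-\bar H_t,\quad\bar H_u=0\quad(t\notin\Theta),\\
&\psi(t_0)=l_{x_0},\quad\psi(t_1)=-l_{x_1},\quad\psi_0(t_0)=l_{t_0},\quad\psi_0(t_1)=-l_{t_1},\\
&\max_{v\in U(t)}H(t,x(t),v,\psi(t))=\psi(t)\dot x(t)=-\psi_0(t)\quad(t\notin\Theta).
\end{aligned}\tag{3}$$
On $\mathcal G$ define
$$G=g_u^*(g_ug_u^*)^{-1},\quad P=\mathrm{Id}-Gg_u,\quad A=f_x-f_uGg_x,\quad a=f_t-f_uGg_t.\tag{4}$$
We write $f[t,v]$ for $f(t,x(t),v)$ and $f[t]$ for $f[t,u(t)]$, and likewise for $A$ and $a$. Functions written without arguments are evaluated along $\mathcal T$. The second line of (3) is equivalent to
$$\nu=\psi f_uG,\qquad\dot\psi=-\psi A[t],\qquad\dot\psi_0=-\psi a[t],\qquad\psi f_uP=0.\tag{5}$$
Hence $\lambda$ depends linearly on $(\alpha_0,\alpha,\beta)$, and $M_0$ is a finite-dimensional compact set.

On $W=\{(\theta,v)\mid\theta\in\hat\Delta,\ v\in U(\theta)\}$ we introduce
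$$\begin{aligned}
\varphi&=f[\theta,v]-f[\theta],\qquad d=-\psi(\theta)\varphi,\qquad h=\psi(\theta)\big(A[\theta,v]-A[\theta]\big),\\
b&=\psi(\theta)\big(a[\theta]-a[\theta,v]+A[\theta]f[\theta,v]-A[\theta,v]f[\theta]\big).
\end{aligned}\tag{6}$$
Here $d$ is the loss in the Pontryagin function caused by using $v$, and $b$ will turn out to be the rate of change of this loss in time.

**Definition 2.1** A *needle* is a triple $(\theta,v,\tau)$ with $(\theta,v)\in W$, $v\ne u(\theta)$ and $\tau>0$. A *packet* $\pi$ is a finite, possibly empty, ordered list of needles $(\theta_j,v_j,\tau_j)$ with $\theta_1\le\theta_2\le\dots$ A *variation* is a tuple $\bar z=(\bar t_0,\bar t_1,\bar x_0,\eta,\pi)$, where $\bar t_0,\bar t_1$ are numbers, $\bar x_0$ is a state vector, and $\eta\in L^2(\Delta)$ satisfies $P\eta=\eta$.

Several needles may sit at the same time, and then their order matters. A subscript $j$ on a function from (6) means its value at $(\theta_j,v_j)$. Let $\dot X=A[t]X$, $X(t_0)=\mathrm{Id}$. A variation determines $\bar w=(\bar x,\bar u)$ by
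$$\bar x(t)=X(t)\Big(\bar x_0+\int_{t_0}^tX^{-1}f_u\eta\,dt'+\sum_{\theta_j<t}\tau_jX(\theta_j)^{-1}\varphi_j\Big),\qquad\bar u=\eta-Gg_x\bar x.\tag{7}$$
With $w=(x,u)$, this means that $\dot{\bar x}=f_w\bar w$ and $g_w\bar w=0$ between the needles, while $\bar x$ makes the successive jumps $\tau_j\varphi_j$. Let $\bar x^j_{\rm av}$ be the mean of the values just before and just after the $j$th jump. Let $\bar x_1$ be the value at $t_1$ after all jumps, and put
$$\bar p=\big(\bar t_0,\ \bar x_0+\bar t_0\dot x(t_0),\ \bar t_1,\ \bar x_1+\bar t_1\dot x(t_1)\big).\tag{8}$$
The *extended critical cone* $\hat{\mathcal K}$ consists of the variations with
$$J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\ \text{ whenever }F_i(p)=0,\qquad K'(p)\bar p=0.\tag{9}$$

Set $\bar t(t_0)=\bar t_0$, $\bar t(t_1)=\bar t_1$, and $\bar t(\theta)=0$ for all other $\theta$. The *offset* of the $j$th needle is
$$r_j=\begin{cases}\bar t(\theta_j)-\tau_j/2-\sum_{i>j,\ \theta_i=\theta_j}\tau_i&\text{if $\theta_j$ is the right end of an arc},\\[2pt] \bar t(\theta_j)+\tau_j/2+\sum_{i<j,\ \theta_i=\theta_j}\tau_i&\text{otherwise}.\end{cases}\tag{10}$$
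It locates the midpoint of the needle when the needles at $\theta_j$ are laid side by side. For $\lambda\in M_0$ put
$$\begin{aligned}\omega_e(\lambda;\bar t_0,\bar x_0,\bar t_1,\bar x_1)=\langle l_{pp}\bar p,\bar p\rangle&+2\dot\psi(t_1)\bar x_1\bar t_1+(\dot\psi\dot x+\dot\psi_0)(t_1)\,\bar t_1^2\\&-2\dot\psi(t_0)\bar x_0\bar t_0-(\dot\psi\dot x+\dot\psi_0)(t_0)\,\bar t_0^2,\end{aligned}\tag{11}$$
$$\Omega(\lambda,\bar z)=\omega_e-\int_{t_0}^{t_1}\langle\bar H_{ww}\bar w,\bar w\rangle\,dt+2\sum_j\tau_j\big(b_jr_j-h_j\bar x^j_{\rm av}\big).\tag{12}$$
Once the ordered list of pairs $(\theta_j,v_j)$ is fixed, $\Omega$ is a quadratic form in the remaining variables.

**Theorem 2.1** *If $\mathcal T$ is a Pontryagin minimum, then Condition $\hat{\mathcal A}$ holds: $M_0\ne\emptyset$ and*
$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge0\qquad\text{for all }\bar z\in\hat{\mathcal K}.$$

The cone $\mathcal K$ of Osmolovskii (2009) is a part of $\hat{\mathcal K}$. A shift $\bar\xi_k>0$ of the point $t^k$ is the needle $(t^k-,u(t^k+),\bar\xi_k)$, and a shift $\bar\xi_k<0$ is the needle $(t^k+,u(t^k-),-\bar\xi_k)$. Let $[\,\cdot\,]^k$ denote the jump at $t^k$, and let
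$$D^k=\bar H_x(t^k+)\dot x(t^k-)-\bar H_x(t^k-)\dot x(t^k+)+[\bar H_t]^k.$$
Then $(\varphi,h,b)=\pm([\dot x]^k,-[\dot\psi]^k,-D^k)$ for the two needles, respectively. In both cases the contribution to (12) is
$$D^k\bar\xi_k^2+2[\dot\psi]^k\bar x^k_{\rm av}\bar\xi_k,\tag{13}$$
where $\bar x^k_{\rm av}$ is the mean of the one-sided values of $\bar x$ at $t^k$. This is Osmolovskii's term. So Condition $\mathcal A$ is the restriction of $\hat{\mathcal A}$ to $\mathcal K$.

## 3. Sufficient conditions of a bounded strong minimum

Define
$$\bar\gamma(\bar z)=\bar t_0^2+\bar t_1^2+|\bar x_0+\bar t_0\dot x(t_0)|^2+\int_{t_0}^{t_1}|\bar u|^2dt+\Big(\sum_j\tau_j\Big)^2,\tag{14}$$
$$C_\Omega=\inf\Big\{\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ \Big|\ \bar z\in\hat{\mathcal K},\ \bar\gamma(\bar z)=1\Big\}.\tag{15}$$
We set $C_\Omega=-\infty$ if $M_0=\emptyset$; otherwise an infimum over the empty set is $+\infty$. Condition $\hat{\mathcal A}$ says that $C_\Omega\ge0$.

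**Theorem 3.1** *Suppose that Condition $\hat{\mathcal B}$ holds: $M_0\neq\emptyset$, and there is $C>0$ such that*
$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge C\bar\gamma(\bar z)\qquad\text{for all }\bar z\in\hat{\mathcal K}.$$
*Then $\mathcal T$ is a strict bounded strong minimum.*

Thus $\hat{\mathcal B}$ says that $C_\Omega>0$, and no further hypothesis accompanies it. Positivity of Legendre type is built into $\hat{\mathcal B}$, because (14) contains the $L^2$ norm of $\bar u$. The new freedom concerns the maximizers and the switchings. Only the case $C_\Omega=0$ is left undecided.

Theorem 3.1 follows from an exact formula. For a process $\tilde{\mathcal T}$ on $\tilde\Delta=[\tilde t_0,\tilde t_1]$ close to $\Delta$, with endpoints $\tilde p$, define the *violation function* and the *order*
$$\begin{aligned}
\sigma(\tilde{\mathcal T})&=\max\big\{0,\ J(\tilde p)-J(p),\ \max_iF_i(\tilde p),\ \max_i|K_i(\tilde p)|\big\},\\
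\gamma(\tilde{\mathcal T})&=|\tilde t_0-t_0|^2+|\tilde t_1-t_1|^2+|\tilde x(\tilde t_0)-x(t_0)|^2+\inf_{E\subset\tilde\Delta}\Big(|E|^2+\int_{\tilde\Delta\setminus E}|\tilde u-u|^2dt\Big).
\end{aligned}\tag{16}$$
Here $|E|$ is the Lebesgue measure of the measurable set $E$. The order vanishes only at $\mathcal T$. For uniformly bounded controls it dominates $\|\tilde u-u\|_{L^1}^2$ up to a constant.

Let $c_P$ be the infimum of $\liminf\sigma(\mathcal T^n)/\gamma(\mathcal T^n)$ over all Pontryagin sequences. Let $c_S$ be the same infimum over all bounded strong sequences with $\sigma(\mathcal T^n)\to0$. The processes in these sequences need not be admissible.

**Theorem 3.2** *For every admissible process with a piecewise Lipschitz control,*
$$c_P=c_S=\tfrac12\max\{C_\Omega,0\}.\tag{17}$$
*In particular, Condition $\hat{\mathcal B}$ is equivalent to quadratic growth in either sense, $c_P>0$ or $c_S>0$.*

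Condition $\mathcal B$ of Osmolovskii (2009) asks for a nonempty compact set $M\subset M_0$ with $\max_M\Omega\ge C\bar\gamma$ on $\mathcal K$. (His $\bar\gamma$ is equivalent to ours on $\mathcal K$.) Each $\lambda\in M$ must satisfy the strengthened Legendre–Clebsch condition, the inequalities $D^k>0$, and the strict maximum principle. The last means that $d(\theta,v)>0$ whenever $v\ne u(\theta)$, except at the pairs $(t^k\mp,u(t^k\pm))$.

**Proposition 3.1** *Condition $\mathcal B$ implies Condition $\hat{\mathcal B}$.*

In an important case, (15) reduces to finitely many quadratic problems.

**Proposition 3.2** *Suppose that $M_0$ is a single point and that only finitely many pairs $(\theta,v)\in W$ satisfy $v\ne u(\theta)$ and $d(\theta,v)=0$. Then in (15) it suffices to use packets made of these pairs, each occurring at most once.*

The next statement covers bang-bang controls with any number of simultaneous switches. Following Milyutin and Osmolovskii (1998), we write the constraint $u\in V$, for a finite set $V$, in the form (1). To do so, put $g=u-v$ on disjoint neighborhoods of the points $v\in V$.

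**Corollary 3.1** *Let $f$ be affine in $u$, and let $\hat{\mathcal B}$ hold for the problem with the constraint $u\in V$. Then $\mathcal T$ is a strict bounded strong minimum also under the constraint $u\in\operatorname{co}V$.*

**Example 3.1** Let $\varkappa\ge0$, $t_0=-1$, $x(t_0)=0$, $g=u^3-u$, and let $t_1$ be free. Minimize $x_3(t_1)+t_1^2$ subject to
$$\dot x_1=\tfrac12(u^2+u),\qquad\dot x_2=\tfrac12(u^2-u),\qquad\dot x_3=-tu^2-\tfrac\varkappa2x_1(u^2-u).$$
Take $u=0$, $x=0$ on $[-1,0]$. The multiplier is unique, with $\alpha_0=\frac12$, $\psi=(0,0,-\frac12)$ and $d(t,v)=-tv^2/2$. All three control values are maximizers at $t_1=0$, so $\mathcal B$ fails for every $\varkappa$. On $\mathcal K$ we have $\Omega=\bar t_1^2$, so $\mathcal A$ holds, even with uniform positivity, for every $\varkappa$.

The critical needles are those at $\theta=0$. With $\tau=\sum\tau_j$, formula (12) gives
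$$\Omega=\bar t_1^2-\tau\bar t_1+\frac{\tau^2}2-\varkappa\sum_{i<j,\ v_i=1,\ v_j=-1}\tau_i\tau_j\ \ge\ \Big(\bar t_1-\frac\tau2\Big)^2+\frac{1-\varkappa}4\,\tau^2.$$
Equality holds for two needles of equal length in the order $1,-1$. Hence the process is a strict bounded strong minimum for $\varkappa<1$, and it is not a Pontryagin minimum for $\varkappa>1$. Neither a single needle nor the two needles in the reverse order detect this loss of optimality.

## 4. Proofs

We first expand the Lagrange function along a sequence of processes. We then prove three statements:

(i) Every critical variation can be approximately realized by processes. This gives Theorem 2.1 and $c_P\le\frac12\max\{C_\Omega,0\}$.

(ii) Critical variations can be extracted from a Pontryagin sequence. This gives $c_P\ge\frac12C_\Omega$ when $C_\Omega>0$.

(iii) When $C_\Omega>0$, every bounded strong sequence with $\sigma\to0$ is a Pontryagin sequence.

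Since $0\le c_S\le c_P$, these statements give Theorem 3.2. Theorem 3.1 follows, because $\sigma=0$ on admissible processes whose cost is at most that of $\mathcal T$. All estimates involving $\lambda$ are uniform on $M_0$.

**Local expansions.** Let $q=(t,x,u)$ range over a compact subset of $\mathcal G$, and let $(t',x',u')$ be close to $q$. By the implicit function theorem, there is a unique point
$$\Pi_q(t',x',u')\in u'+\operatorname{Im}g_u(q)^*$$
close to $u$ at which $g(t',x',\cdot)=0$. It is continuous in all arguments and $C^2$ in the primed ones, with uniform bounds.

We call $q'=(t',x',\Pi_q(t',x',u))$ the *transport* of $q$ to $(t',x')$. Its control equals $u-G\big(g_t(t'-t)+g_x(x'-x)\big)$ up to second order terms. Therefore
$$f(q')=f(q)+a(q)(t'-t)+A(q)(x'-x)+O(|t'-t|^2+|x'-x|^2).\tag{18}$$
Since $a$ and $A$ are Lipschitz on compact sets, (18) also holds with $q$ and $q'$ interchanged.

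Transports of the two end values of $\mathcal T$, used as feedback controls, provide the prolongation mentioned in Section 2. Transport and continuity also show that $d\ge0$ on all of $W$ for $\lambda\in M_0$.

Prolong $X$ by its equation, and $\nu,\psi,\psi_0$ by the first three relations in (5). These relations and the differentiated identity $g=0$ give, on each arc,
$$\frac d{dt}(\psi_0+\psi\dot x)=\psi f_uP\dot u.\tag{19}$$
The function $\bar H_u=\psi f_uP$ vanishes on $\Delta$ and is Lipschitz near the ends of $\Delta$. Hence
$$\bar H_u=O(\operatorname{dist}(t,\Delta)),\qquad\psi_0+\psi\dot x=O(\operatorname{dist}(t,\Delta)^2).\tag{20}$$
Put
$$R(t,y,v)=\psi(t)\big(\dot x(t)-f(t,y,v)\big)-\dot\psi(t)\big(y-x(t)\big).\tag{21}$$

**Lemma 4.1** *Let $(\theta,v)$ range over a compact subset of $W$, and let $t$ belong to the same, possibly prolonged, arc as $\theta$. Suppose that one of the points $(\theta,x(\theta),v)$ and $(t,y,v')$ is a transport of the other. Then, with $d,b,h$ taken at $(\theta,v)$,*
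$$R(t,y,v')=d+b\,(t-\theta)-h\,(y-x(t))+O(|t-\theta|^2+|y-x(t)|^2).\tag{22}$$

*Proof.* Write $\delta=y-x(t)$ and $\psi=\psi(\theta)$. By (5), (18) and (20), the following equalities hold up to the stated error:
$$\begin{aligned}
\psi(t)\dot x(t)&=-\psi_0(t)=\psi f[\theta]+(t-\theta)\psi a[\theta],\\
f(t,y,v')&=f[\theta,v]+(t-\theta)\big(a[\theta,v]+A[\theta,v]f[\theta]\big)+A[\theta,v]\delta,\\
\psi(t)&=\psi-(t-\theta)\psi A[\theta],\qquad-\dot\psi(t)\delta=\psi A[\theta]\delta.
\end{aligned}$$
Substitute them in (21). ∎

If $\psi$ solves $\dot\psi=-\psi A[t]$, $\psi(t_1)=-l_{x_1}$, then $\psi X$ is constant. So (7) and (8) give, for every variation,
$$\begin{aligned}l_p\bar p={}&\big(l_{t_0}+l_{x_0}\dot x(t_0)\big)\bar t_0+\big(l_{t_1}+l_{x_1}\dot x(t_1)\big)\bar t_1+\big(l_{x_0}-\psi(t_0)\big)\bar x_0\\&-\int_\Delta\psi f_u\eta\,dt+\sum_j\tau_jd_j.\end{aligned}\tag{23}$$

**Lemma 4.2** *Let $\bar z\in\hat{\mathcal K}$ and $\lambda\in M_0$. Then $l_p\bar p=0$ and $d_j=0$ for all $j$. Moreover, $b_j=0$ unless $\theta_j$ is an end of an arc.*

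*Proof.* The right side of (23) reduces to $\sum\tau_jd_j\ge0$, while the left side is nonpositive by (9). This proves the first two assertions. For $y=x(t)$ and $t\in\Delta$, the left side of (22) is $d(t,v')\ge0$. Hence $b_j(t-\theta_j)\ge-O(|t-\theta_j|^2)$. At an interior point of an arc this forces $b_j=0$. ∎

For processes $\mathcal T^n$ with endpoints $p^n$, write $\delta t_i=t_i^n-t_i$ and $\delta w=(\delta x,\delta u)=(x^n-x,u^n-u)$ on $\Delta^n$.

**Lemma 4.3** *Let the graphs of $\mathcal T^n$ lie in one compact subset of $\mathcal Q$. Let $\Delta^n=E_n\cup N_n$ be measurable partitions with $|\delta u|\le\rho$ on $N_n$, where $\rho$ is small. Suppose that $\varepsilon_n\to0$ and*
$$|\delta t_0|+|\delta t_1|+|\delta x(t_0^n)|+|E_n|+\|\delta u\|_{L^2(N_n)}\le C_1\varepsilon_n.\tag{24}$$
*Then $\max|\delta x|=O(\varepsilon_n)$, and*
$$\delta u=P\delta u-Gg_x\delta x+O(|\delta w|^2)\quad\text{on }N_n,\tag{25}$$
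$$\begin{aligned}X(t)^{-1}\delta x(t)={}&\delta x(t_0^n)+\int_{N_n\cap[t_0^n,t]}X^{-1}f_uP\delta u\,dt'\\&+\int_{E_n\cap[t_0^n,t]}X^{-1}\big(f(t',x^n,u^n)-f[t']\big)dt'+O(\varepsilon_n^2).\end{aligned}\tag{26}$$
*For $\lambda\in M_0$,*
$$\begin{aligned}l(p^n)-l(p)={}&\tfrac12\omega_e\big(\lambda;\delta t_0,\delta x(t_0^n),\delta t_1,\delta x(t_1^n)\big)-\tfrac12\int_{N_n}\langle\bar H_{ww}\delta w,\delta w\rangle dt\\&+\int_{E_n}R(t,x^n,u^n)\,dt+\big(o_\rho(1)+o(1)\big)\varepsilon_n^2.\end{aligned}\tag{27}$$
*Here $o_\rho(1)\to0$ as $\rho\to0$. This quantity and the constants in $O(\cdot)$ are controlled by $C_1$ and the compact set.*

*Proof.* We have $|\delta\dot x|\le\mathrm{const}\,(|\delta x|+|\delta u|)$, so Gronwall's inequality gives $\max|\delta x|=O(\varepsilon_n)$. On $N_n$ we have $g_w\delta w=O(|\delta w|^2)$, which gives (25). Consequently
$$\delta\dot x=A[t]\delta x+f_uP\delta u+O(|\delta w|^2)\quad\text{on }N_n.$$
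On $E_n$, trivially, $\delta\dot x=A[t]\delta x+f(t,x^n,u^n)-f[t]+O(\varepsilon_n)$. Integration gives (26).

Since $\frac d{dt}(\psi\delta x)=-R(t,x^n,u^n)$,
$$l(p^n)-l(p)=\Big(l(p^n)-l(p)+\psi\delta x\big|_{t_0^n}^{t_1^n}\Big)+\int_{\Delta^n}R\,dt.$$
Expand $l$ to second order. By the transversality conditions, the remaining terms of the bracket that belong to the right end are
$$-\int_{t_1}^{t_1^n}\big(\psi_0(t_1)+\psi(t_1)\dot x(t)\big)dt+\big(\psi(t_1^n)-\psi(t_1)\big)\delta x(t_1^n).$$
By (20) they equal
$$\tfrac12(\dot\psi_0+\dot\psi\dot x)(t_1)\,\delta t_1^2+\dot\psi(t_1)\delta x(t_1^n)\,\delta t_1+O(\varepsilon_n^3).$$
The left end gives the same expression with the opposite sign. Thus the bracket is $\frac12\omega_e+o(\varepsilon_n^2)$.

Both processes satisfy $g=0$, so in (21) we may replace $\psi f$ by $\bar H$. On $N_n$, Taylor's formula then gives
$$R=-\bar H_u\delta u-\tfrac12\langle\bar H_{ww}\delta w,\delta w\rangle+\big(o_\rho(1)+o(1)\big)|\delta w|^2.$$
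The first term is supported outside $\Delta$. By (20) and the Cauchy–Schwarz inequality, its integral is $O(\varepsilon_n^{5/2})$. ∎

We shall also use the linear map $Y\eta=\int_\Delta X^{-1}f_u\eta\,dt$ on $\{\eta\in L^2\mid P\eta=\eta\}$. Bounded functions are dense in this space, and the range of $Y$ is finite-dimensional. So $Y$ has a linear right inverse on its range whose values are bounded functions.

It follows that every $\eta$ is an $L^2$ limit of bounded ones with the same $Y\eta$. This approximation leaves $\bar p$ unchanged, and $\Omega$ and $\bar\gamma$ are continuous under it. Hence in statement (i) it is enough to consider bounded $\eta$.

**Realization of a critical variation.** Fix $\bar z\in\hat{\mathcal K}$ with bounded $\eta$. A *correction* is a variation $\zeta$ with $\eta=0$ whose needles sit at interior points of arcs, different from the needle times of $\bar z$. We write $\bar p(\zeta)$ for its vector (8).

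**Lemma 4.4** *Let $\zeta^i$ be finitely many corrections. For small $\varepsilon>0$ and $\kappa_i\in[0,1]$ there are processes $\mathcal T^{\varepsilon,\kappa}$ that converge to $\mathcal T$ in the sense of Definition 1.1, uniformly in $\kappa$, as $\varepsilon\to0$. Their endpoints are continuous in $\kappa$, the process $\mathcal T^{\varepsilon,0}$ does not depend on the corrections, and, uniformly in $\kappa$,*
$$\begin{aligned}
&p^{\varepsilon,0}=p+\varepsilon\bar p+O(\varepsilon^2),\qquad p^{\varepsilon,\kappa}=p^{\varepsilon,0}+\varepsilon^2\textstyle\sum_i\kappa_i\bar p(\zeta^i)+o(\varepsilon^2),\\
&l(p^{\varepsilon,0})-l(p)=\tfrac12\varepsilon^2\Omega(\lambda,\bar z)+o(\varepsilon^2)\quad(\lambda\in M_0),\\
&\gamma(\mathcal T^{\varepsilon,\kappa})\ge\varepsilon^2\bar\gamma(\bar z)-o(\varepsilon^2).
\end{aligned}\tag{28}$$

*Proof.* Choose the two end times and the initial deviation from $x(\cdot)$ so that
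$$(\delta t_0,\delta t_1,\delta x(t_0+\delta t_0))=\varepsilon(\bar t_0,\bar t_1,\bar x_0)+\varepsilon^2\sum_i\kappa_i(\bar t_0^i,\bar t_1^i,\bar x_0^i).$$
To the $j$th needle of $\bar z$ assign the interval of length $\varepsilon\tau_j$ centered at $\theta_j+\varepsilon r_j$. Move the intervals belonging to $t_0$ and $t_1$ inward by $\varepsilon^{3/2}$, so that they stay clear of the $O(\varepsilon^2)$ changes of the end times.

To each needle $(\theta,v,\tau)$ of $\zeta^i$ assign a slot of length $\varepsilon^2\tau$ within $O(\varepsilon^2)$ of $\theta$, the slots being disjoint. Use the initial part of the slot, of length $\varepsilon^2\kappa_i\tau$, as the interval of that needle.

On the interval of a needle $(\theta,v,\tau)$ apply the feedback control $\Pi_{(\theta,x(\theta),v)}(t,y,v)$, where $y$ is the current state. Elsewhere apply $\Pi_{(t,x(t),u(t))}(t,y,u(t)+\varepsilon\eta(t))$, with $\eta=0$ outside $\Delta$. By Gronwall's inequality, the solution exists and stays within $O(\varepsilon)$ of $x(\cdot)$. Its endpoints are continuous in $\kappa$. Off the needles, $\delta u=O(\varepsilon)$ and $P\delta u=\varepsilon\eta$.

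Apply Lemma 4.3, with $E_n$ the union of the needle intervals and with $\rho$ arbitrarily small. Formula (26) gives the first relation in (28). Together with (25), it shows that $\delta w/\varepsilon\to\bar w$ a.e., boundedly off the needles. It also shows that on the $j$th interval $\delta x/\varepsilon$ moves affinely, up to $o(1)$, across the $j$th jump of $\bar x$. By Lemmas 4.1 and 4.2, the integral of $R$ over this interval is
$$\varepsilon^2\tau_j(b_jr_j-h_j\bar x^j_{\rm av})+o(\varepsilon^2).$$
So (27) gives the expansion of $l$.

The states for $\kappa$ and for $0$ differ by $O(\varepsilon^2)$. Outside the short intervals they follow the same feedback field, whose state derivative is bounded and tends to $A[t]$ in $L^1$. Each short interval adds $\varepsilon^2\kappa_i\tau\varphi+o(\varepsilon^2)$ to their difference. Near the end times $\delta\dot x=O(\varepsilon)$, so shifting these times by $O(\varepsilon^2)$ changes $\delta x$ only by $O(\varepsilon^3)$. Comparison with (7) and (8) gives the second relation in (28).

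To estimate $\gamma$, it suffices to consider sets $E$ for which the expression under the infimum in (16) is $O(\varepsilon^2)$. On the needles of $\bar z$, $|\delta u|$ is bounded away from zero. Therefore $E$ covers them up to measure $O(\varepsilon^2)$, and $|E|\ge\varepsilon\sum\tau_j-O(\varepsilon^2)$. Since $|E|=O(\varepsilon)$, removing $E$ lowers the integral of $|\delta u|^2$ off the needles by only $O(\varepsilon^3)$. This proves the last relation. ∎

Let $\Phi$ be the vector formed by $J-J(p)$, the active $F_i$, and $K$, so that $\Phi(p)=0$. Identify $\lambda$ with the corresponding row of multipliers. By (28), along some sequence $\varepsilon\to0$ there is a vector $\Phi_2$, independent of the corrections, such that
$$\Phi(p^{\varepsilon,\kappa})=\varepsilon\Phi'\bar p+\varepsilon^2\Big(\Phi_2+\sum_i\kappa_i\Phi'\bar p(\zeta^i)\Big)+o(\varepsilon^2),\qquad\lambda\Phi_2=\tfrac12\Omega(\lambda,\bar z)\quad(\lambda\in M_0).\tag{29}$$
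The second equality uses $\lambda\Phi'\bar p=0$ from Lemma 4.2.

Let $\mathcal D$ be the convex cone of all vectors $\Phi'\bar p(\zeta)+y$, where $\zeta$ is a correction and $y$ has nonnegative $J$- and $F$-components and zero $K$-components. By (23), a row $\lambda$ is nonnegative on $\mathcal D$ exactly when three conditions hold:

- $\alpha_0\ge0$ and $\alpha\ge0$;
- the coefficients of $\bar t_0,\bar t_1,\bar x_0$ in (23) vanish;
- $d\ge0$ at all but finitely many times.

By transport, the last condition extends to all of $W$. It implies $\psi f_uP=0$ by the Lagrange rule. It also implies that $\psi_0:=-\psi\dot x$ is continuous at each $t^k$, since both values $u(t^k\pm)$ are maximizers. By (19), this $\psi_0$ satisfies (5). Consequently, $M_0$ is the intersection of the dual cone of $\mathcal D$ with the unit sphere of the $\ell^1$ norm.

*Proof of Theorem 2.1.* Suppose that $\max_{M_0}\Omega(\lambda,\bar z)<0$, or that $M_0=\emptyset$; in the latter case take $\bar z=0$. Every nonzero element of the dual cone is then positive on $-\Phi_2$. Hence $-\Phi_2\in\operatorname{int}\mathcal D$.

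Let $\mathbf 1$ have $J$- and $F$-components equal to one and zero $K$-components. For small $\delta>0$, the point $-\Phi_2-\delta\mathbf 1$ is interior to a simplex with vertices $\Phi'\bar p(\zeta^i)+y^i\in\mathcal D$. Take $\kappa$ to be barycentric coordinates and consider the continuous maps
$$\kappa\mapsto\varepsilon^{-2}\big(\Phi(p^{\varepsilon,\kappa})-\varepsilon\Phi'\bar p\big)+\sum_i\kappa_iy^i.$$
By (29) they converge uniformly to an affine bijection onto a simplex containing $-\delta\mathbf 1$ in its interior. By Brouwer's theorem, they take the value $-\delta\mathbf 1$ for small $\varepsilon$. In view of (9), the corresponding processes are admissible and have cost smaller than $J(p)$. They form a Pontryagin sequence, which is a contradiction. ∎

*Proof of the upper bound for $c_P$.* If $M_0=\emptyset$, the sequence just constructed shows that $c_P=0$. Otherwise let $\bar\gamma(\bar z)=1$ and $m=\frac12\max\{0,\max_{M_0}\Omega(\lambda,\bar z)\}$. By duality and (29), $m$ is the distance from $-\Phi_2$ to $\mathcal D$ in the maximum norm. So for each $\delta>0$ there are $\zeta$ and $y$ with
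$$|\Phi_2+\Phi'\bar p(\zeta)+y|_\infty\le m+\delta.$$
Use this single correction with $\kappa=1$. Then $\sigma\le(m+\delta+o(1))\varepsilon^2$ by (9) and (29), while $\gamma\ge(1-o(1))\varepsilon^2$. Thus $c_P\le m$. Taking the infimum over $\bar z$ completes the proof of (i). ∎

**Extraction of a packet from a Pontryagin sequence.** We use the following consequence of Carathéodory's theorem. Given a finite positive measure on a compact set and finitely many continuous functions, there is a finite positive combination of point masses in that set with the same total mass and the same integrals of these functions.

**Lemma 4.5** *If $\hat{\mathcal B}$ holds with a constant $C$, then $c_P\ge C/2$.*

*Proof.* Take a Pontryagin sequence with $\sigma(\mathcal T^n)/\gamma(\mathcal T^n)\to c<\infty$. We must show that $c\ge C/2$. Fix a small $\rho>0$ and a large integer $L$. Put $E_n=\{t\in\Delta^n\mid|\delta u|>\rho\}$, $N_n=\Delta^n\setminus E_n$, and
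$$\varepsilon_n^2=\delta t_0^2+\delta t_1^2+|x^n(t_0^n)-x(t_0)|^2+|E_n|^2+\int_{N_n}|\delta u|^2dt.$$
Then $\varepsilon_n\to0$ and $\varepsilon_n^2\ge\gamma(\mathcal T^n)>0$. Condition (24) holds with $C_1$ independent of $\rho$. The normalization in (3) gives
$$l(p^n)-l(p)\le\sigma(\mathcal T^n)\le(c+o(1))\varepsilon_n^2\qquad(\lambda\in M_0).\tag{30}$$
We pass to subsequences freely. The signs $\approx$ and $\gtrsim$ denote relations valid up to an error whose upper limit, as $n\to\infty$, is bounded by a quantity that tends to zero as $\rho\to0$ and $L\to\infty$.

(a) *The small part of the variation.* We may assume that
$$(\delta t_0,\delta t_1,\delta x(t_0^n))/\varepsilon_n\to(\bar t_0,\bar t_1,\bar x_0).$$
Let $\chi_n:\Delta\to\Delta^n$ be the increasing bijection that fixes $\Theta$ and is affine on each arc. Put
$$x_n^\circ=\varepsilon_n^{-1}\delta x\circ\chi_n,\qquad u_n^\circ=\varepsilon_n^{-1}(1_{N_n}\delta u)\circ\chi_n.$$
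We have $\chi_n(t)=t+O(\varepsilon_n)$ and $\dot\chi_n=1+O(\varepsilon_n)$, and all coefficients are uniformly continuous on arcs. So this change of variable alters the normalized integrals in (26) and (27) only by $o(1)$.

We may assume that $Y(Pu_n^\circ)$ converges. Using the right inverse of $Y$, choose $\eta_n=P\eta_n$ such that $\|\eta_n-Pu_n^\circ\|_2\to0$ and $Y\eta_n$ equals this limit for every $n$. On $N_n$ we have $|\delta w|^2\le\rho|\delta u|+O(\varepsilon_n^2)$, and $|E_n|\to0$. Therefore (25) gives
$$\|u_n^\circ-(\eta_n-Gg_xx_n^\circ)\|_2\approx0.\tag{31}$$

(b) *Removing $E_n$ from the time axis.* Split each arc at its midpoint. Let $[\theta',\theta'']$ be an arc and $[\theta_n',\theta_n'']$ its image under $\chi_n$. For $t\in[\theta_n',\theta_n'']$ define
$$\vartheta_n(t)=\begin{cases}\theta'+|N_n\cap[\theta_n',t]|&\text{to the left of the midpoint},\\ \theta''-|N_n\cap[t,\theta_n'']|&\text{to the right of it}.\end{cases}$$
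For large $n$ this point belongs to $[\theta',\theta'']$, even if $t\notin\Delta$. On the two halves, respectively,
$$t-\vartheta_n(t)=\theta_n'-\theta'+|E_n\cap[\theta_n',t]|,\qquad t-\vartheta_n(t)=\theta_n''-\theta''-|E_n\cap[t,\theta_n'']|.\tag{32}$$
In particular, $t-\vartheta_n(t)=O(\varepsilon_n)$.

For $t\in E_n$, transport $(t,x^n(t),u^n(t))$ to $(\vartheta_n(t),x(\vartheta_n(t)))$, and call the resulting control $v_n(t)$. For large $n$, the pairs $(\vartheta_n,v_n)$ lie in a compact subset of $W$ independent of $\rho$ and $L$, and $|v_n-u(\vartheta_n)|\ge\rho/2$. Since $d(\vartheta_n,v_n)\ge0$, Lemma 4.1 gives
$$R(t,x^n,u^n)\ge b(\vartheta_n,v_n)(t-\vartheta_n)-h(\vartheta_n,v_n)\delta x-O(\varepsilon_n^2)\quad\text{on }E_n.\tag{33}$$
This inequality needs no information about the set where $d$ vanishes.

(c) *The packet.* Cut $\Delta^n$ into consecutive intervals $I_n^i$, called cells, each contained in one half-arc and satisfying
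$$|I_n^i|\le1/L,\qquad|I_n^i\cap E_n|\le\varepsilon_n/L.$$
Their number can be bounded independently of $n$. We may therefore assume that it is constant, that the $i$th cell stays in the same half-arc, and that it converges to a closed interval $I^i$, possibly a point.

Let $\mu_n^i$ be the image of the measure $\varepsilon_n^{-1}dt$ on $I_n^i\cap E_n$ under $(\vartheta_n,v_n)$. We may assume that $\mu_n^i\to\mu^i$ weakly. The limit has mass $m_i\le1/L$ and is supported where $\theta\in I^i$ and $|v-u(\theta)|\ge\rho/2$.

Replace $\mu^i$ by finitely many point masses in its support, preserving its mass and the integrals of $X^{-1}\varphi$, $h$ and $b$ for all $\lambda\in M_0$. This is possible because $h$ and $b$ depend linearly on a finite-dimensional parameter. Regard the point masses as needles, with $\tau$ equal to the mass. Order each group by time, and concatenate the groups in the order of the cells. This gives a packet $\pi$ that does not depend on $n$.

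Put $\bar z_n=(\bar t_0,\bar t_1,\bar x_0,\eta_n,\pi)$. Its vectors $\bar x_1$ and $\bar p$ do not depend on $n$ either. On $E_n$,
$$f(t,x^n,u^n)-f[t]=\varphi(\vartheta_n,v_n)+O(\varepsilon_n).$$
So (26) gives $\delta x(t_1^n)/\varepsilon_n\to\bar x_1$ and $(p^n-p)/\varepsilon_n\to\bar p$. Since $\sigma(\mathcal T^n)=O(\varepsilon_n^2)$, the relations (9) hold exactly. Thus $\bar z_n\in\hat{\mathcal K}$.

(d) *Comparison of the states.* Let $\theta^i=\min I^i$ and
$$\xi_n^i=X(\theta^i)\Big(\bar x_0+\int_{t_0}^{\theta^i}X^{-1}f_u\eta_n\,dt+\sum_{k<i}\int X^{-1}\varphi\,d\mu^k\Big).$$
Within one cell, the needles contribute $O(1/L)$ to (7) and (26), and the $L^2$ parts contribute $O(L^{-1/2})$. Hence each of the following is $\approx\xi_n^i$, uniformly in $i$:

- $\delta x(t)/\varepsilon_n$ for $t\in I_n^i$;
- the state $\bar x_n(t)$ of $\bar z_n$ for $t$ interior to $I^i$;
- the mean values $\bar x^j_{n,\rm av}$ for the needles of the $i$th group.

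All these quantities are bounded independently of $\rho$, $L$ and large $n$. Therefore $\|x_n^\circ-\bar x_n\|_2\approx0$, and then $\|u_n^\circ-\bar u_n\|_2\approx0$ by (31). Since $|E_n|/\varepsilon_n\to\sum\tau_j$, we obtain
$$\bar\gamma(\bar z_n)\approx1,\qquad\varepsilon_n^{-2}\int_{N_n}\langle\bar H_{ww}\delta w,\delta w\rangle dt\approx\int_\Delta\langle\bar H_{ww}\bar w_n,\bar w_n\rangle dt.\tag{34}$$

(e) *Comparison of the needle terms.* For a cell in a left half-arc, let $r^i$ be $\bar t(\theta')$ plus the masses of the earlier cells of that half-arc. For a cell in a right half-arc, let $r^i$ be $\bar t(\theta'')$ minus the masses of its later cells. By (32), $(t-\vartheta_n(t))/\varepsilon_n\approx r^i$ on $I_n^i$. The total mass is at most one, so (33) gives
$$\varepsilon_n^{-2}\int_{E_n}R\,dt\gtrsim\sum_i\int(b\,r^i-h\,\xi_n^i)\,d\mu^i=\sum_i\ \sum_{j\text{ in group }i}\tau_j(b_jr^i-h_j\xi_n^i).$$
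If $b_j\ne0$, then $\theta_j$ is an end of an arc, by Lemma 4.2. All needles of that half-arc that lie between the $j$th needle and this end then sit at $\theta_j$ too. Hence $|r_j-r^i|\le1/L$ by (10). Together with (d), this yields
$$\varepsilon_n^{-2}\int_{E_n}R\,dt\gtrsim\sum_j\tau_j\big(b_jr_j-h_j\bar x^j_{n,\rm av}\big).\tag{35}$$

Combining (27), (30), (34) and (35), and maximizing over $\lambda$, we get
$$c\gtrsim\tfrac12\max_{\lambda\in M_0}\Omega(\lambda,\bar z_n)\ge\tfrac12C\bar\gamma(\bar z_n)\approx\tfrac12C.$$
The number $c$ does not depend on $\rho$ or $L$. Letting $\rho\to0$ and $L\to\infty$ proves the lemma, and with it (ii). ∎

**Passage to bounded strong sequences.** In the earlier theory this step relies on the strict maximum principle. Here Condition $\hat{\mathcal B}$ itself is enough.

**Lemma 4.6** *If $\hat{\mathcal B}$ holds, then every bounded strong sequence with $\sigma(\mathcal T^n)\to0$ is a Pontryagin sequence.*

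*Proof.* By Gronwall's inequality, it suffices to show that every subsequence has a further subsequence with $\int_{\Delta^n\cap\Delta}|u^n-u|\,dt\to0$. The states are uniformly Lipschitz, so we may assume that $x^n\to x+e$ uniformly. Here $e(t_0)=0$, and only the unessential components of $e$ can be nonzero.

We may also assume that the images of Lebesgue measure on $\Delta^n\cap\Delta$ under $t\mapsto(t,u^n(t))$ converge weakly to a measure $\mu$ on $\hat\Delta\times\{\text{control values}\}$. Its time marginal is Lebesgue measure. Since $f,g,\mathcal Q$ do not depend on the unessential components, $\mu$ has compact support in $W$, and the state equation gives $e(t)=\int_{\theta\le t}\varphi\,d\mu$.

Vectors with only unessential components are annihilated by $g_x$, $A$, $h$, $\bar H_{xx}$ and $\bar H_{ux}$, and are fixed by $X$. Applying this to $\dot e$, we also get
$$e(t)=\int_{\theta\le t}X^{-1}\varphi\,d\mu.$$

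Cut the arcs into cells of length at most $1/L$. On each cell replace $\mu$ by point masses in its support, preserving the mass and the integrals of $X^{-1}\varphi$ and $|v-u(\theta)|$. Discard the masses with $v=u(\theta)$, and arrange the others into a packet $\pi$ as in step (c). Put $\bar z=(0,0,0,0,\pi)$.

Then $\bar p=(0,0,0,e(t_1))$. All values of $\bar x$, including the mean values at the jumps, equal the corresponding values of $e$ up to $O(1/L)$. We have $p^n\to p+\bar p$, and the endpoint functions are affine in the direction $\bar p$. Hence $\sigma(\mathcal T^n)\to0$ implies $\bar z\in\hat{\mathcal K}$, and $\omega_e=0$.

The integral in (12) and the sum $\sum\tau_jh_j\bar x^j_{\rm av}$ are $O(1/L)$, by the annihilation properties above. The needles at an end of an arc come from a single cell, so Lemma 4.2 gives $\sum\tau_jb_jr_j=O(1/L^2)$. Condition $\hat{\mathcal B}$ now yields $(\sum\tau_j)^2=O(1/L)$. Therefore
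$$\lim_n\int_{\Delta^n\cap\Delta}|u^n-u|\,dt=\int|v-u(\theta)|\,d\mu=\sum_j\tau_j|v_j-u(\theta_j)|=O(L^{-1/2}).$$
Since $L$ is arbitrary, the limit is zero. ∎

This proves (iii) and completes the proofs of Theorems 3.1 and 3.2.

**Proofs of the remaining statements.**

*Proof of Proposition 3.1.* Let $\bar z\in\hat{\mathcal K}$. By Lemma 4.2 and the strict maximum principle, its needles are of the two types $(t^k\mp,u(t^k\pm))$. Let $\tau_k^-$ and $\tau_k^+$ be their total lengths at $t^k-$ and $t^k+$. Replacing them by the shift $\bar\xi_k=\tau_k^--\tau_k^+$ gives an element $\bar z'\in\mathcal K$ with the same $\bar w$ and $\bar p$.

All jumps at $t^k$ are parallel to $[\dot x]^k$, so their $h$-terms add up to the second term of (13). Their $b$-terms add up to $D^k\big((\tau_k^-)^2+(\tau_k^+)^2\big)$. Thus
$$\Omega(\lambda,\bar z)=\Omega(\lambda,\bar z')+2\sum_kD^k\tau_k^-\tau_k^+.$$
It remains to use the positivity of $\min_MD^k$ and the identity $(\tau_k^-+\tau_k^+)^2=\bar\xi_k^2+4\tau_k^-\tau_k^+$. ∎

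*Proof of Proposition 3.2.* By Lemma 4.2, critical packets use only the stated pairs. Fix a time $\theta$, and let $T_v$ be the total length of the needles at $\theta$ with value $v$. A rearrangement of these needles that preserves every $T_v$ leaves $\bar p$, $\bar w$ and $\bar\gamma$ unchanged. In $\Omega$ it can change only the sum
$$2\sum_{i<j}k(v_i,v_j)\tau_i\tau_j+\sum_jk(v_j,v_j)\tau_j^2,$$
taken over the needles at $\theta$. Here $k(v,v')=-b(v)-h(v')\varphi(v)$ if $\theta$ is the right end of an arc, and $k(v,v')=b(v')-h(v')\varphi(v)$ otherwise.

Independently for each $v$, select one needle with this value, the $j$th with probability $\tau_j/T_v$. Give it the length $T_v$ and delete the others. The expectation of the resulting sum equals the original sum, so some selection does not increase $\Omega$. Repeat this for each $\theta$. ∎

*Proof of Corollary 3.1.* Suppose that there is a bounded strong sequence of admissible processes $\mathcal T^n$ with controls in $\operatorname{co}V$ and $\sigma(\mathcal T^n)=0$. For fixed $n$, approximate $u^n$ weakly by $V$-valued controls on the same interval, keeping the initial state. Since $f$ is affine in $u$, the states converge uniformly to $x^n$.

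Along these approximations $\sigma\to0$. The order $\gamma$ stays away from zero, because $\mathcal T^n\ne\mathcal T$. A diagonal choice gives a bounded strong sequence for the problem with $u\in V$ along which $\sigma\to0$ and $\sigma/\gamma\to0$. This contradicts $c_S>0$. ∎
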